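\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dint}{\mathrm{d}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{The Price of Certified Invertibility\\ in Networks with Learned Pointwise Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with invertible weight matrices and with activation slopes in an interval $[s_{\min},s_{\max}]\subset(0,\infty)$ has a certified condition number, namely, the product of the condition numbers of its layers. We ask whether every well-conditioned map can be approximated with a bounded certificate. The analogous statement for Lipschitz constants is known to be true. We prove that it fails for condition numbers in every dimension $d\ge2$, even when the depth, the width, and the shapes of the activations are unrestricted. For an explicit map with distortion arbitrarily close to one, the best certificate at accuracy $\eps$ is of order $\log(1/\eps)$, up to doubly logarithmic factors. For normalizing flows, the failure persists when only the generated distribution has to be matched. Conversely, learned linear splines approximate every bi-Lipschitz map with a certificate of order $\log^2(1/\eps)$, whereas leaky ReLUs, or splines with a bounded number of knots, need a power of $1/\eps$. The main tool is a quadratic functional that a pointwise layer can increase only in proportion to the spread of its slopes.
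\end{abstract}

\section{Introduction}

The usual way to guarantee the stability of a neural network is to control it one layer at a time. Unser, Goujon, and Ducotterd \cite{UGD} showed how to train freeform activations under the constraint $s_{\min}\le\sigma'\le s_{\max}$ and proved that linear splines are optimal for this task. They singled out three regimes: slopes in $[-1,1]$ for nonexpansive networks, slopes in $[0,1]$ for proximal algorithms, and positive slopes for invertible flows. Two questions underlie that program. How much expressivity is lost when a global property is enforced through such local constraints? How much is gained when the nonlinearities are learned rather than fixed?

For nonexpansive networks of unlimited size, the answer to both questions is ``none.'' Splines with three linear regions are as expressive as arbitrary pointwise activations \cite{NGBU}. Moreover, spectrally normalized networks were recently shown to be dense in the set of all $1$-Lipschitz maps \cite{MFS}, even with the plain ReLU \cite{Goujon}. The depth that such networks need is studied in \cite{Depth}.

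In the invertible regime, both the network and its inverse must be controlled, since a badly conditioned flow can fail to be invertible numerically \cite{Exploding}. Several invertible architectures are universal if no such control is imposed \cite{Teshima,Zhang,KMR}. The question of universality under good conditioning was raised in \cite{KMR}, and log-concave distributions can be generated with well-conditioned Jacobians \cite{Lee}. The negative results of \cite{Cornish,Verine} concern targets that no well-conditioned map can produce. None of these results says whether a well-conditioned target can be approximated by networks whose layers certify good conditioning.

We answer both questions in this regime. Our findings hold in every dimension $d\ge2$, with $\eps$ denoting the uniform approximation error.
\begin{enumerate}
\item \emph{Certified invertible networks are not universal.} An explicit small perturbation of the identity requires a certified condition number of at least $c\log(1/\eps)/(\log\log(1/\eps))^2$, whatever the depth, the width, and the activations (Theorem \ref{T:inv}). A qualitative version holds for distributions (Theorem \ref{T:law}).
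\item \emph{With learned activations, the price is polylogarithmic.} A certificate of order $\log(1/\eps)$ suffices for that map, and one of order $\log^2(1/\eps)$ suffices for every bi-Lipschitz map (Theorem \ref{T:upper}).
\item \emph{With few knots, the price is polynomial} (Theorem \ref{T:fixed}). Learning the nonlinearity therefore brings an exponential gain over the leaky ReLU that no amount of depth or width can replace.
\end{enumerate}

The first result rests on an inequality for a single scalar nonlinearity (Theorem \ref{T:key}). It was suggested by the theorem of Marcus and Mizel that scalar Lipschitz functions act continuously on first-order Sobolev spaces \cite{MM}. We need a quantitative statement that is uniform in the nonlinearity and can be summed over neurons and layers. Its proof uses a stopping-time (corona) decomposition \cite{DS}. The idea of testing a map on thin checkerboards along a segment comes from Burago and Kleiner \cite{BK} and McMullen \cite{McM}.

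Section \ref{S:prelim} introduces the certificates and the test map. Section \ref{S:key} establishes the key inequality, from which Section \ref{S:lower} derives the obstructions. We construct well-conditioned spline networks in Section \ref{S:upper} and treat activations with few knots in Section \ref{S:fixed}.

\section{Mathematical Preliminaries}\label{S:prelim}

We use the Euclidean norm for vectors and the spectral norm for matrices. We fix $d\ge2$, set $\Omega=[0,1]^d$, and denote the canonical basis by $e_1,\dots,e_d$. A map $f$ is \emph{$\Lambda$-bi-Lipschitz} if $\Lambda^{-1}\|x-y\|\le\|f(x)-f(y)\|\le\Lambda\|x-y\|$.

\subsection{Networks and Their Certificates}

A network of depth $L$ is a composition
\begin{equation}\label{E:net}
\Phi=A_L\circ\boldsymbol\sigma_L\circ A_{L-1}\circ\cdots\circ\boldsymbol\sigma_1\circ A_0,\qquad A_\ell(x)=W_\ell x+b_\ell .
\end{equation}
The layer $\boldsymbol\sigma_\ell$ applies to each coordinate its own Lipschitz activation, with slopes in $[s_{\min,\ell},s_{\max,\ell}]$. The \emph{certified Lipschitz constant} of this representation is
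\[
U(\Phi)=\prod_{\ell=0}^L\|W_\ell\|\;\prod_{\ell=1}^L\max(|s_{\min,\ell}|,|s_{\max,\ell}|).
\]
We define its \emph{effective depth} as $D(\Phi)=\sum_{\ell=1}^L\gamma_\ell$, where $\gamma_\ell=1-(s_{\min,\ell}/s_{\max,\ell})^2$ if $s_{\min,\ell}>0$ and $\gamma_\ell=1$ otherwise. Thus, $D(\Phi)\le L$.

\begin{definition}[Certified condition number]
The network \eqref{E:net} is an \emph{invertible network} of width $N$ if all the $W_\ell$ are invertible $N\times N$ matrices and all the $s_{\min,\ell}$ are positive. Its certified condition number is
\[
\kappa(\Phi)=\prod_{\ell=0}^L\|W_\ell\|\,\|W_\ell^{-1}\|\;\prod_{\ell=1}^L\frac{s_{\max,\ell}}{s_{\min,\ell}} .
\]
\end{definition}

Inverting the layers one by one exhibits $\Phi^{-1}$ as an invertible network. Since $1-r^{-2}\le2\log r$, we have
\begin{equation}\label{E:Dkappa}
\kappa(\Phi)=U(\Phi)\,U(\Phi^{-1}),\qquad D(\Phi)=D(\Phi^{-1})\le2\log\kappa(\Phi).
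\end{equation}

We allow the input to be padded with any number of zeros. For $f:\Omega\to\R^d$, let $\kappa_\eps(f)$ be the infimum of $\kappa(\Phi)$ over all invertible networks, of any depth and any width $N\ge d$, such that
\begin{equation}\label{E:approx}
\sup_{x\in\Omega}\|\Phi(x,0)-(f(x),0)\|\le\eps .
\end{equation}
Universality up to a constant factor would mean that $\kappa_\eps(f)$ stays bounded as $\eps\to0$ for every bi-Lipschitz $f$. This is the case for univariate maps, because linear interpolation does not enlarge the range of the slopes \cite[Section 2.2]{UGD}.

\subsection{A Test Map}

Fix a smooth $\chi:\R\to[0,1]$ that is supported in $(2/3,4/3)$, equals $1$ on $[5/6,7/6]$, and satisfies $|\chi'|\le7$. For $0<\eta\le1/16$, we set
\begin{equation}\label{E:test}
F(x)=\sum_{j\ge0}2^{-j}\chi(2^jx_2)\cos(\pi2^jx_1),\qquad f_\eta(x)=x+\eta F(x)\,e_2 .
\end{equation}
The terms of the series live on disjoint strips, so that $F$ is $8$-Lipschitz. Hence, $f_\eta$ is a homeomorphism of $\R^d$ that changes distances by factors between $1-8\eta$ and $1+8\eta$. It is the uniform limit of smooth diffeomorphisms with the same bounds.

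We call $u:\Omega\to\R$ \emph{$\eta$-oscillating} if it vanishes on the segment $[0,1]e_1$ and
\[
\big|u\big((i+1)he_1+he_2\big)-u\big(ihe_1+he_2\big)\big|=2\eta h
\]
for all $h=2^{-j}$ with $j\ge1$ and all integers $0\le i<1/h$. Because $\chi=1$ on $[1-\eta,1+\eta]$, we have
\[
f_\eta^{\pm1}(ihe_1+he_2)=ihe_1+\big(1\pm(-1)^i\eta\big)he_2 .
\]
Consequently, $\eta F$ and the second coordinates of $f_\eta$ and $f_\eta^{-1}$ are $\eta$-oscillating.

\section{Energy Inequality for Slope-Constrained Nonlinearities}\label{S:key}

Let $R\ge8$ be a power of two, let $n=R^2$, and let $K\ge1$ be an integer. We denote by $\I$ the family of intervals $[in^{-k},(i+1)n^{-k}]\subset[0,1]$ with $0\le k<K$. We build a finite graph whose \emph{base vertices} are the multiples of $n^{-K}$ in $[0,1]$. For each $I\in\I$, we join the left endpoint $v_{I,0}$ of $I$ to its right endpoint $v_{I,R}$ by a \emph{detour} through new vertices $v_{I,1},\dots,v_{I,R-1}$.

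Let $g$ be a vector-valued function on the vertices. For a dyadic interval $I$ of length at least $n^{-K}$, we write $\Delta_Ig$ for the increment of $g$ between the endpoints of $I$. For $I\in\I$, we also write $\Delta_{I,i}g=g(v_{I,i})-g(v_{I,i-1})$. The \emph{base energy} and the \emph{detour excess} of $g$ are
\begin{align*}
\E(g)&=\sum_{|I|=n^{-K}}\frac{\|\Delta_Ig\|^2}{|I|},\\
\Q(g)&=\sum_{I\in\I}\frac1{|I|}\Big(R\sum_{i=1}^R\|\Delta_{I,i}g\|^2-\Big(1-\frac9R\Big)\|\Delta_Ig\|^2\Big).
\end{align*}
The second form is a sum of squares:
\begin{equation}\label{E:sos}
\Q(g)=\sum_{I\in\I}\frac1{|I|}\Big(R\sum_{i=1}^R\Big\|\Delta_{I,i}g-\frac{\Delta_Ig}R\Big\|^2+\frac9R\|\Delta_Ig\|^2\Big).
\end{equation}
In particular, $\Q(Wg+b)\le\|W\|^2\Q(g)$.

The form $\Q$ adds up contributions from $K$ scales. The point of the next theorem is that the increase caused by a scalar nonlinearity does not grow with $K$.

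\begin{theorem}\label{T:key}
Suppose that we are given
\begin{itemize}
\item a real-valued function $g$ on the vertices of the graph;
\item a number $\gamma\in[0,1]$ and a function $\sigma:\R\to\R$ such that
\[
(1-\gamma)(u-v)^2\le(\sigma(u)-\sigma(v))^2\le(u-v)^2\quad\text{for all }u,v\in\R .
\]
\end{itemize}
Then, for all $R$ and $K$ as above,
\begin{equation}\label{E:key}
\Q(\sigma\circ g)\le\Q(g)+108\,\gamma\,\E(g).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: The loss of squared length.} Consider the nonnegative measures $\mu_\pm=(1\pm\sigma'(u))\,\dint u$. For a bounded Borel set $B$, put $\rho(B)=\sqrt{\mu_+(B)\mu_-(B)}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{E:super}
\sum_j\rho(B_j)\le\rho(B)\quad\text{for nonoverlapping sets }B_j\subset B .
\end{equation}
For an interval $J=[u,v]$, we have $\rho(J)^2=(v-u)^2-(\sigma(v)-\sigma(u))^2\le\gamma|J|^2$.

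Let $J_I$ be the interval between the values of $g$ at the endpoints of $I$, and let $J_{I,i}$ be the interval between $g(v_{I,i-1})$ and $g(v_{I,i})$. Then,
\begin{equation}\label{E:diff}
\Q(\sigma\circ g)-\Q(g)=\sum_{I\in\I}\frac1{|I|}\Big(\Big(1-\frac9R\Big)\rho(J_I)^2-R\sum_{i=1}^R\rho(J_{I,i})^2\Big).
\end{equation}

\emph{Step 2: Stopping times on the base.} Write $a_I=\Delta_Ig/|I|$ for the dyadic intervals $I\subset[0,1]$ of length at least $n^{-K}$. We assign a \emph{root} to each of them. The interval $[0,1]$ is its own root. Suppose that $I$ has root $T$ and halves $I_1,I_2$. If $|a_{I_j}-a_T|\le|a_T|/2$ for both $j=1,2$, then both halves inherit the root $T$. Otherwise, each half becomes its own root. We claim that
\begin{equation}\label{E:roots}
\sum_{T\text{ root}}|T|\,a_T^2\le18\,\E(g).
\end{equation}

The \emph{exits} of $T$ are the new roots whose parent has root $T$, together with the intervals of length $n^{-K}$ that have root $T$. They partition $T$, and the weighted mean of their slopes is $a_T$. Therefore,
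\[
\sum_{I\text{ exit of }T}|I|(a_I-a_T)^2=\sum_{I\text{ exit of }T}|I|a_I^2-|T|a_T^2 .
\]
The sum of these identities over all roots telescopes to $\E(g)-a_{[0,1]}^2$. Now, let $I_1,I_2$ be two halves that become roots, and let $d_j=a_{I_j}-a_T$, where $T$ is the root of their parent. The stopping rule gives $a_T^2\le4(d_1^2+d_2^2)$, so that
\[
a_{I_1}^2+a_{I_2}^2\le2(d_1^2+d_2^2)+4a_T^2\le18(d_1^2+d_2^2).
\]
This proves \eqref{E:roots}.

The slopes of the intervals with root $T$ all lie between $a_T/2$ and $3a_T/2$. Hence, whenever the halves of $I$ inherit its root, $J_I$ is the nonoverlapping union of $J_{I_1}$ and $J_{I_2}$. By induction, the map $I\mapsto J_I$ preserves inclusion and nonoverlap among the intervals that share a root.

For $I\in\I$, let $\mathcal C(I)$ be the set of dyadic subintervals of $I$ of length $|I|/n$ that have the same root as $I$, and put
\[
\delta_I=\rho(J_I)-\sum_{I'\in\mathcal C(I)}\rho(J_{I'}).
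\]
By \eqref{E:super}, $\delta_I\ge0$. Among the members of $\I$ with root $T$, each one that is not maximal belongs to $\mathcal C(I)$ for exactly one other member $I$. We telescope and apply \eqref{E:super} to the maximal ones to get
\begin{equation}\label{E:tele}
\sum_{I\in\I\text{ with root }T}\delta_I\le\rho(J_T)\le\sqrt\gamma\,|a_T|\,|T| .
\end{equation}

\emph{Step 3: A detour loses almost as much as its base.} We claim that, for every $I\in\I$,
\begin{equation}\label{E:detour}
R\sum_{i=1}^R\rho(J_{I,i})^2\ge\Big(1-\frac9R\Big)\rho(J_I)^2-4\rho(J_I)\,\delta_I .
\end{equation}
We may assume that $\rho(J_I)>0$. The intervals $J_{I'}$ with $I'\in\mathcal C(I)$ are then nonoverlapping subintervals of $J_I$, of positive length at most $3|J_I|/n$. Let $B$ be the union of those that contain some value $g(v_{I,i})$ in their interior. There are fewer than $R$ of them, so that $|B|\le3|J_I|/R$.

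The values $g(v_{I,0}),\dots,g(v_{I,R})$ run from one end of $J_I$ to the other. They must jump over each of the remaining $J_{I'}$, which is therefore contained in some $J_{I,i}$. By \eqref{E:super},
\begin{equation}\label{E:S}
S:=\sum_{i=1}^R\rho(J_{I,i})\ge\rho(J_I)-\delta_I-\rho(B).
\end{equation}

To bound $\rho(B)$, put $p=\mu_+(B)/\mu_+(J_I)$ and $q=\mu_-(B)/\mu_-(J_I)$. Since $\mu_++\mu_-$ is twice the Lebesgue measure, $\min(p,q)\le|B|/|J_I|\le3/R$. Using \eqref{E:super} and $\sqrt{(1-p)(1-q)}\le1-(p+q)/2$, we obtain
\[
\delta_I\ge\rho(J_I)-\rho(B)-\rho(J_I\setminus B)\ge\rho(J_I)\Big(\frac{p+q}2-\sqrt{pq}\Big).
\]
Moreover, $2\sqrt{pq}\le2\min(p,q)+\frac12\max(p,q)=\frac{p+q}2+\frac32\min(p,q)$. It follows that
\[
\rho(B)=\rho(J_I)\sqrt{pq}\le\delta_I+\frac9{2R}\rho(J_I).
\]
We insert this bound in \eqref{E:S}. The claim \eqref{E:detour} then follows from
\[
R\sum_{i=1}^R\rho(J_{I,i})^2\ge S^2\ge2\rho(J_I)S-\rho(J_I)^2 .
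\]

\emph{Step 4: Summation.} If $I$ has root $T$, then $\rho(J_I)/|I|\le\frac32\sqrt\gamma\,|a_T|$. We combine \eqref{E:diff}, \eqref{E:detour}, \eqref{E:tele}, and \eqref{E:roots} to conclude that
\[
\Q(\sigma\circ g)-\Q(g)\le4\sum_{I\in\I}\frac{\rho(J_I)}{|I|}\,\delta_I\le6\gamma\sum_{T\text{ root}}|T|a_T^2\le108\,\gamma\,\E(g).\qedhere
\]
\end{proof}

The inequality \eqref{E:key} is additive over neurons, so that the width of a layer plays no role. The next definition lets us propagate it through an architecture.

\begin{definition}[Budget]
A map $G$ between Euclidean spaces has \emph{budget} $(U,D)$ if it is $U$-Lipschitz and if, for all $R$, $K$, and all vertex functions $g$ with values in its domain,
\[
\Q(G\circ g)\le U^2\big(\Q(g)+108\,D\,\E(g)\big).
\]
\end{definition}

\begin{proposition}[Calculus of budgets]\label{P:budget}
Let $G_1$ and $G_2$ have budgets $(U_1,D_1)$ and $(U_2,D_2)$, with $U_1,U_2>0$.
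\begin{enumerate}
\item $G_2\circ G_1$ has budget $(U_1U_2,\,D_1+D_2)$.
\item $G_1+G_2$ has budget $\big(U_1+U_2,\,\frac{U_1D_1+U_2D_2}{U_1+U_2}\big)$.
\item A pointwise limit of maps with budget $(U,D)$ has budget $(U,D)$.
\item Every network $\Phi$ of the form \eqref{E:net} has budget $(U(\Phi),D(\Phi))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item 1 follows from $\E(G_1\circ g)\le U_1^2\E(g)$. Item 2 follows from the inequality $\Q(g_1+g_2)\le(U_1+U_2)\big(\Q(g_1)/U_1+\Q(g_2)/U_2\big)$, which holds for any nonnegative quadratic form. Item 3 holds because the graph is finite.

An affine map has budget $(\|W\|,0)$ by \eqref{E:sos}. Let $s=\max(|s_{\min,\ell}|,|s_{\max,\ell}|)$, which we may assume to be positive. We apply Theorem \ref{T:key} to each coordinate of $\boldsymbol\sigma_\ell/s$ and sum the results to see that $\boldsymbol\sigma_\ell$ has budget $(s,\gamma_\ell)$. Item 4 now follows from Item 1.
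\end{proof}

\section{Obstructions to Universality}\label{S:lower}

\subsection{Approximation of Maps}

For $\theta\in[0,2]$, we place the graph in $\R^d$ through a map $\iota_\theta$. A base vertex $t$ is sent to $te_1$. If $I$ has left endpoint $t$ and $h=|I|/R$, then $v_{I,i}$ is sent to $(t+ih)e_1+\theta he_2$ for $0<i<R$. Only the first and the last steps of a detour have a vertical component, which gives
\begin{equation}\label{E:iota}
\E(\iota_\theta)=1,\qquad\Q(\iota_\theta)=\frac{(2\theta^2+9)K}R .
\end{equation}
The input thus has a small excess per scale, whereas an $\eta$-oscillating output has an excess of order $\eta^2$ per scale.

\begin{theorem}\label{T:error}
Let $u$ be $\eta$-oscillating, and let $G:\R^d\to\R$ have budget $(U,D)$. If $|G-u|\le\eps$ on $\Omega$, then
\begin{equation}\label{E:error}
\log\frac\eta{4\eps}\le2\,(1+216AD)\log(44A),\qquad\text{where }A=\max(1,U^2/\eta^2).
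\end{equation}
\end{theorem}

\begin{proof}
Let $R$ be the power of two in $[22A,44A)$ and let $K=\lfloor216AD\rfloor+1$. If \eqref{E:error} fails, then $\eps\le\frac\eta4R^{-2K}$. In particular, $\eps\le\eta h/4$ for every step size $h=|I|/R$ with $I\in\I$.

Put $g=G\circ\iota_1$. Each of the $R-2$ horizontal steps of the detour over $I$ satisfies $|\Delta_{I,i}g|\ge\frac32\eta h$, while $|\Delta_Ig|\le\frac12\eta h$. The term of $\Q(g)$ indexed by $I$ is therefore at least
\[
\frac{\eta^2h^2}{|I|}\Big(\frac94R(R-2)-\frac14\Big)\ge\eta^2|I| ,
\]
so that $\Q(g)\ge\eta^2K$. On the other hand, \eqref{E:iota} gives $\Q(g)\le U^2(11K/R+108D)$. Hence, $K\le K/2+108AD$, which contradicts the choice of $K$.
\end{proof}

\begin{theorem}\label{T:inv}
For every $\eta\in(0,1/16]$, there is a constant $c>0$ such that, for all sufficiently small $\eps$,
\[
\kappa_\eps(f_\eta)\ge c\,\frac{\log(1/\eps)}{(\log\log(1/\eps))^2}.
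\]
In particular, $f_\eta$ is not a limit of invertible networks with bounded certified condition numbers.
\end{theorem}

\begin{proof}
Let $\Phi$ satisfy \eqref{E:approx} for $f_\eta$ with $\eps\le1/4$. Write $U=U(\Phi)$, $V=U(\Phi^{-1})$, and $\kappa=UV$. Since $f_\eta$ fixes $0$ and $e_1$, both $U$ and $V$ are at least $1/2$ and, hence, at most $2\kappa$.

By Proposition \ref{P:budget} and \eqref{E:Dkappa}, the second coordinate of $x\mapsto\Phi(x,0)$ has budget $(U,2\log\kappa)$. It is within $\eps$ of an $\eta$-oscillating function.

Likewise, the second coordinate of $z\mapsto\Phi^{-1}(z,0)$ has budget $(V,2\log\kappa)$. It is within $V\eps\le2\kappa\eps$ of the second coordinate of $f_\eta^{-1}$ on $f_\eta(\Omega)$. This set contains the image of $\iota_1$, which is the only place where the proof of Theorem \ref{T:error} uses the approximation.

One of $U^2$ and $V^2$ is at most $\kappa$. We apply \eqref{E:error} to the corresponding map and get
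\[
\log\frac\eta{8\kappa\eps}\le2\Big(1+\frac{432\,\kappa\log\kappa}{\eta^2}\Big)\log\frac{44\kappa}{\eta^2}.
\]
Thus, $\log(1/\eps)\le C_\eta\,\kappa\log^2(2\kappa)$, which implies the result.
\end{proof}

The obstruction also covers residual architectures. Consider a composition of any number of blocks $\Id+G_\ell$, where $G_\ell$ is a network of depth at most $B$ with $U(G_\ell)=\lambda_\ell$. Invertible residual networks \cite{iResNet} and additive coupling flows have this form, and their layerwise Lipschitz bound is $U=\prod_\ell(1+\lambda_\ell)$. By Proposition \ref{P:budget} and the inequality $\lambda/(1+\lambda)\le\log(1+\lambda)$, the composition has budget $(U,B\log U)$. So do the limits of such compositions, such as neural ordinary differential equations obtained from Euler schemes. By Theorem \ref{T:error}, approximating $f_\eta$ with bounded $U$ requires branches of depth $B\ge c\log(1/\eps)$.

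Similarly, since $D(\Phi)\le L$, the function $F$ is not a limit of networks with bounded depth and bounded $U$, whatever their widths and activations. Vitushkin's classical obstruction to superpositions of smooth univariate functions \cite{Vit} can be obtained by comparing metric entropies. Such a comparison does not apply to unbounded widths: by Proposition \ref{P:scale} below, networks with bounded depth and bounded $U$ already realize all sign patterns at any single scale.

\subsection{Approximation of Distributions}

A normalizing flow only has to generate the right distribution and is free to use any map that does so. This freedom does not remove the obstruction.

\begin{theorem}\label{T:law}
Let $Z$ be a standard Gaussian vector in $\R^d$ and let $\eta\in(0,1/16]$. If $(\Phi_m)$ is a sequence of invertible networks of width $d$ such that $\Phi_m(Z)$ converges in distribution to $f_\eta^{-1}(Z)$, then $\kappa(\Phi_m)\to\infty$.
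\end{theorem}

\begin{proof}
Suppose that $\kappa(\Phi_m)\le\kappa_0$ along a subsequence.

\emph{Step 1: A limiting map.} No subsequence of $U(\Phi_m)$ tends to zero, for the limit law would be a point mass. No subsequence of $U(\Phi_m^{-1})$ tends to zero, for the densities of $\Phi_m(Z)$ would tend to zero uniformly. By \eqref{E:Dkappa}, both sequences are therefore bounded by some $V$. By tightness, the points $\Phi_m(0)$ are bounded as well.

By the Arzel\`a--Ascoli theorem, a subsequence of $\Phi_m^{-1}$ converges locally uniformly to a bi-Lipschitz homeomorphism $\Psi$, and the inverses converge too. The map $\Psi$ has budget $(V,D)$ with $D=2\log\kappa_0$, and it sends the law of $f_\eta^{-1}(Z)$ to that of $Z$. The Jacobian of a bi-Lipschitz homeomorphism of $\R^d$ has a constant sign almost everywhere. The change-of-variables formula thus gives
\begin{equation}\label{E:jac}
\det\nabla\Psi(x)=w(x)\big(1+\eta\,\partial_2F(x)\big)\quad\text{a.e.},
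\end{equation}
where $w$, which is a ratio of two Gaussian densities up to sign, is continuous and nowhere zero.

\emph{Step 2: Small second differences.} Write $x=(t,x_2,x')$ with $x'\in\R^{d-2}$, and put $\partial^2_h\Psi(x)=\Psi(x+he_1)-2\Psi(x)+\Psi(x-he_1)$. Define
\[
\omega(h)=\frac1{h^2}\int_{[0,1]\times[0,2]\times[0,1]^{d-2}}\|\partial_h^2\Psi(t,\theta h,x')\|^2\,\dint t\,\dint\theta\,\dint x' .
\]
By \eqref{E:sos}, every vertex function satisfies
\[
\Q(g)\ge\sum_{I\in\I}\frac R{4|I|}\sum_{i=2}^{R-2}\|\Delta_{I,i+1}g-\Delta_{I,i}g\|^2 .
\]
We apply this to $g=\Psi\circ(\iota_\theta+(s,0,x'))$ and integrate over $(s,\theta,x')\in[-1,1]\times[0,2]\times[0,1]^{d-2}$. Let $h_k=n^{-k}/R$. There are $(R-3)n^k$ squared differences with $|I|=n^{-k}$, and each integrates to at least $h_k^2\omega(h_k)$. Together with \eqref{E:iota}, this gives
\[
\frac18\sum_{k=0}^{K-1}\omega(h_k)\le4V^2\Big(\frac{17K}R+108D\Big).
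\]
By taking $K=R\to\infty$, we find a sequence of dyadic scales $h\to0$ along which $\omega(h)\to0$.

\emph{Step 3: Blow-up.} For $p=(t,0,x')$ with $(t,x')\in[\frac14,\frac34]^{d-1}$, let $\Psi_{p,h}(x)=(\Psi(p+hx)-\Psi(p))/h$. Let $S_M$ be the box defined by $0\le x_2\le2$ and $|x_i|\le M$ for $i\ne2$. If $Mh\le1/4$, then Fubini's theorem bounds the average over $p$ of $\int_{S_M}\|\partial_1^2\Psi_{p,h}\|^2$ by $(4M)^{d-1}\omega(h)$.

We let $M\to\infty$ slowly, choose for each $h$ a point $p$ that does at least as well as the average, and pass to a subsequence. Then, $\Psi_{p,h}$ converges locally uniformly to a Lipschitz map $\Psi_\infty$ whose unit-step second difference $\partial_1^2\Psi_\infty$ vanishes on the strip $0\le x_2\le2$. We may also assume that $p\to p_0$ and that $t/h\to t_0$ modulo $2$.

On this strip, $\Psi_\infty(x+je_1)=\Psi_\infty(x)+j\,v(x)$ for all $j\in\Z$ and some function $v$. Since $\Psi_\infty$ is Lipschitz, letting $j\to\infty$ shows that $v$ is constant. Hence, $\nabla\Psi_\infty$ is $1$-periodic in $x_1$ on the strip.

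Jacobian determinants converge weakly along locally uniformly convergent sequences with a common Lipschitz bound \cite[Section 8.2.4]{Evans}. Therefore, \eqref{E:jac} yields
\[
\det\nabla\Psi_\infty(x)=w(p_0)\big(1+\eta\,\chi'(x_2)\cos(\pi(x_1+t_0))\big)
\]
for almost every $x$ with $2/3<x_2<4/3$. This function is not $1$-periodic in $x_1$, which is a contradiction.
\end{proof}

\section{Well-Conditioned Networks with Learned Splines}\label{S:upper}

We first construct ordinary networks of bounded depth and then make them invertible. We call a network \emph{plain} if its activations are linear splines and its slope bounds are $[-1,1]$. For such a network, $U$ is the product of the norms of the weight matrices.

Identity activations can be used to increase the depth of a plain network. The substitution $\sigma\mapsto c\,\sigma(\cdot/c)$ preserves slopes and moves a scalar factor from one weight matrix to the next. We may thus assume that all matrices but the first have norm at most one. Given plain networks $G_i$ with constants $U_i$, block matrices then yield
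\begin{itemize}
\item the constant $\max_iU_i$ when they act side by side on separate inputs;
\item the constant $(\sum_iU_i^2)^{1/2}$ when they are stacked on a common input;
\item the constant $\sum_iU_i$ for their sum (stack the $U_i^{-1/2}G_i$ and recombine).
\end{itemize}

\subsection{Splines at a Single Scale}

Let $\ell_1,\dots,\ell_m$, with $m=d(d+1)/2$, be the linear forms $x_i$ and $x_i-x_j$ for $i<j$. The hyperplanes $\{\ell_a=k\}$ with $k\in\Z$ define the Freudenthal triangulation of $\R^d$. Its nodal basis function at the origin is
\[
\varphi(x)=\min_{1\le a\le m}\beta(\ell_a(x)),\qquad\beta(u)=(1-|u|)_+ .
\]

\begin{proposition}[Certificate independent of the mesh]\label{P:scale}
For every $h>0$, every finite sum $h\sum_{z\in\Z^d}c_z\,\varphi(x/h-z)$ with $|c_z|\le1$ is computed exactly by a plain network of depth $m+1$ with $U\le C_d$, where $C_d$ depends only on $d$.
\end{proposition}

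\begin{proof}
By rescaling, we may take $h=1$. We split the sum into $2^{d+1}$ parts according to the sign of $c_z$ and the class of $z$ modulo $2$. It then suffices to treat coefficients $c_z\in[0,1]$ on a finite subset $\mathcal Z$ of one class. For each $a$, the integers in $\ell_a(\mathcal Z)$ have the same parity. Hence, at most one of the functions $\beta(\cdot-i)$ with $i\in\ell_a(\mathcal Z)$ is nonzero at any point.

Let $P$ be a power of two that exceeds the cardinality of each $\ell_a(\mathcal Z)$. To the elements $i\in\ell_a(\mathcal Z)$, we assign distinct columns $w_{a,i}\in\{-1,1\}^P$ of a Hadamard matrix of order $P$. Put $M=P^m$. For each $s\in\{1,\dots,P\}^m$, the first layer computes the block of $m$ values
\[
M^{-1/2}\sum_{i\in\ell_a(\mathcal Z)}w_{a,i}(s_a)\,\beta(\ell_a(x)-i),\qquad a=1,\dots,m .
\]
Each of them is a $1$-Lipschitz linear spline of $M^{-1/2}\ell_a(x)$. The weight matrix consists of $M$ copies of $M^{-1/2}(\ell_1,\dots,\ell_m)$, so that its norm depends only on $d$.

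The signed minimum
\[
(u,v)\mapsto\tfrac12\big(|u+v|-|u-v|\big)=\operatorname{sign}(uv)\min(|u|,|v|)
\]
is a plain network of depth one with $U=1$. We apply it $m-1$ times within each block. The resulting vector in $\R^M$ is
\[
\sum_{(i_1,\dots,i_m)}\Big(\min_a\beta(\ell_a(x)-i_a)\Big)\,M^{-1/2}\,w_{1,i_1}\otimes\cdots\otimes w_{m,i_m},
\]
and at most one term of this sum is nonzero.

The normalized tensor products are orthonormal. There is therefore a linear map of norm at most one that multiplies the one indexed by $(\ell_1(z),\dots,\ell_m(z))$ by $c_z$, for each $z\in\mathcal Z$, and annihilates the others. After this map, every coordinate has the absolute value $M^{-1/2}\sum_{z\in\mathcal Z}c_z\varphi(x-z)$. We conclude with a layer of absolute values and the inner product with the unit vector $M^{-1/2}(1,\dots,1)$.
\end{proof}

If the nodes $hz$ lie in a fixed cube and $h\le1$, then the width of this network is polynomial in $1/h$. The activations of its first layer have $O(1/h)$ knots, and all the others have at most one.

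\subsection{Reversible Implementation}

The next construction combines the familiar two-shear representation of a padded homeomorphism (see \cite{Zhang,KMR} for such uses of padding) with Bennett's method of erasing intermediate results \cite{Bennett}.

\begin{proposition}[From plain to invertible networks]\label{P:rev}
Let $G,H:\R^d\to\R^d$ be plain networks of depth $B$ with constants at most $U$, where $U\ge1$. Then, there is an invertible network $\Phi$ with linear-spline activations and $\kappa(\Phi)\le C_B\,U^2$ such that
\[
\Phi(x,0)=\Big(G(x),\ \frac{x-H(G(x))}U,\ 0\Big)\quad\text{for all }x\in\R^d .
\]
If $G$ and $H$ use only ReLUs, then every activation of $\Phi$ has at most one knot.
\end{proposition}

\begin{proof}
We first realize $(x,y,0)\mapsto(x,y+G(x)/U,0)$. We normalize all the weight matrices of $G/U$ to have norm at most one. To each of its layers $\boldsymbol\sigma$, we allocate two registers $u$ and $v$ that are initially zero, and we perform three operations.
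\begin{enumerate}
\item An affine shear adds the preactivation of the layer to both $u$ and $v$.
\item We apply $\Id+\boldsymbol\sigma/2$ to $v$ and the identity elsewhere. All slopes lie in $[1/2,3/2]$.
\item The linear substitution $v\leftarrow2(v-u)$ leaves the output of the layer in $v$.
\end{enumerate}
The condition number of each operation is bounded by an absolute constant. After the last layer, one more shear adds $G(x)/U$ to $y$. The earlier operations do not involve $y$, so that applying their inverses in reverse order resets the registers to zero.

We realize $(x,y,0)\mapsto(x-H(y)/U,y,0)$ in the same way and form the chain
\[
(x,0,0)\mapsto\Big(x,\frac{G(x)}U,0\Big)\mapsto\Big(\frac xU,G(x),0\Big)\mapsto\Big(\frac{x-H(G(x))}U,G(x),0\Big).
\]
The middle step is a diagonal map with condition number $U^2$. The certificates of the two other steps are bounded in terms of $B$. A final permutation exchanges the first two blocks. The last assertion holds because $\Id+\mathrm{ReLU}/2$ and its inverse have one knot.
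\end{proof}

\begin{theorem}\label{T:upper}
For $0<\eps\le1/2$, the following bounds are achieved by invertible networks with linear-spline activations and a depth that depends only on $d$.
\begin{enumerate}
\item If $f:\Omega\to\R^d$ is $\Lambda$-bi-Lipschitz, then $\kappa_\eps(f)\le C_{d,\Lambda}\log^2(1/\eps)$.
\item For the test map, $\kappa_\eps(f_\eta)\le C\log(1/\eps)$, where $C$ does not depend on $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
After a translation, $f(0)=0$. By Kirszbraun's theorem, $f$ and $f^{-1}$ have $\Lambda$-Lipschitz extensions to $\R^d$. Let $\Omega'$ be a cube with integer vertices, depending only on $d$ and $\Lambda$, that contains $\Omega$ and the $1$-neighborhood of $f(\Omega)$. Put $\eps'=\eps/(2+\Lambda)$.

Suppose that plain networks $G$ and $H$ approximate the two extensions within $\eps'$ on $\Omega'$. Then, $\|x-H(G(x))\|\le(1+\Lambda)\eps'$ on $\Omega$, and the network of Proposition \ref{P:rev} satisfies \eqref{E:approx}. It remains to bound the constants of $G$ and $H$, which we can do one coordinate at a time.

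\emph{Item 1.} Let $u$ be a real-valued $\Lambda$-Lipschitz function, and let $u_k$ be its interpolant on the Freudenthal triangulation of $\Omega'$ with mesh $2^{-k}$. Then, $|u-u_k|\le\Lambda\sqrt d\,2^{-k}$ on $\Omega'$. The triangulations are nested, so that $u_k-u_{k-1}$ is a spline of mesh $2^{-k}$ whose nodal values are at most $2\Lambda\sqrt d\,2^{-k}$ in modulus.

By Proposition \ref{P:scale}, each difference $u_k-u_{k-1}$, as well as $u_0-u(0)$, is a plain network with a constant $O_{d,\Lambda}(1)$. We sum $O(\log(1/\eps'))$ of them to obtain $U=O(\log(1/\eps))$.

\emph{Item 2.} Here, we use $f_\eta$ and $f_\eta^{-1}$ as the extensions. The map $f_\eta$ preserves each strip $2/3<2^jx_2<4/3$ and is self-similar across these strips. Therefore,
\[
f_\eta^{\pm1}(x)=x+e_2\sum_{j\ge0}2^{-j}\psi_\pm(2^jx),
\]
where the functions $\psi_\pm$ are smooth, are bounded together with their second derivatives, and vanish unless $2/3<x_2<4/3$. We keep the first $P$ terms, where $P=O(\log(1/\eps))$ is a power of two large enough for the tail to be at most $\eps'/2$.

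We expand the $j$th term as in Item 1, starting from the mesh $2^{-j}$. Its first interpolant has nodal values $O(2^{-j})$. Because the second derivatives of the term are $O(2^j)$, the correction at mesh $2^{-k}$ has nodal values $O(2^{j-k})\,2^{-k}$. The constants given by Proposition \ref{P:scale} thus form a geometric series, and each term can be approximated to any accuracy with $U=O(1)$. Stacking these networks approximates the vector $y(x)\in\R^P$ of all the terms with $U=O(\sqrt P)$.

The vector $y(x)$ has at most one nonzero entry. If $\mathsf H$ is a Hadamard matrix of order $P$, then every such vector satisfies
\[
\sum_jy_j=\frac1P\big(\|\mathsf H\,y_+\|_{\ell_1}-\|\mathsf H\,(-y)_+\|_{\ell_1}\big).
\]
The right-hand side is a plain network of depth two with $U\le2$. In particular, it at most doubles the approximation error. This yields $G$ and $H$ with $U=O(\sqrt{\log(1/\eps)})$.
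\end{proof}

\section{Activations with Few Knots}\label{S:fixed}

The second-order total variation $\mathrm{TV}^{(2)}(\sigma)$ of a linear spline, which is the regularizer used in \cite{UGD}, is the sum of the absolute jumps of its slope. For $\tau\ge1$, we define $\kappa_\eps^\tau(f)$ in the same way as $\kappa_\eps(f)$, except that each activation of layer $\ell$ must be a linear spline with
\begin{equation}\label{E:tau}
\mathrm{TV}^{(2)}(\sigma)\le\tau\,(s_{\max,\ell}-s_{\min,\ell}).
\end{equation}
This condition holds for all splines with at most $\tau$ knots. The case $\tau=1$ includes leaky ReLUs with trainable slopes.

\begin{theorem}\label{T:fixed}
Let $\tau\ge1$ and $\eta\in(0,1/16]$. There are constants $\alpha=\alpha(\tau)>0$ and $c=c(\tau,\eta)>0$ such that, for all sufficiently small $\eps$,
\[
\kappa_\eps^\tau(f_\eta)\ge c\,\eps^{-\alpha}.
\]
Conversely, $\kappa_\eps^\tau(f)\le C_{d,\Lambda}\,\eps^{-2}$ for every $\Lambda$-bi-Lipschitz map $f:\Omega\to\R^d$ and every $\eps\le1/2$.
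\end{theorem}

\begin{proof}
We use the theorem of Bourdaud and Meyer \cite{BM}: for $0<s<3/2$, every real-valued $G$ in the Sobolev space $H^s(\R)$ satisfies $\|\,|G|\,\|_{H^s}\le C_s\|G\|_{H^s}$. For a continuous piecewise-linear $g:[0,1]\to\R$, define the finite seminorm
\[
[g]=\inf\big\{\|G\|_{H^{5/4}(\R)}:\ G-g\text{ is constant on }[0,1]\big\}.
\]
For vector-valued $g$, we take the Euclidean norm of the seminorms of the coordinates. A quotient of a Hilbert norm is Hilbertian, so that $[Wg+b]\le\|W\|\,[g]$.

We have $[\,|g-b|\,]\le C_0[g]$ for all $b\in\R$, with an absolute constant $C_0\ge1$. This is clear if $b$ is outside the range of $g$. Otherwise, write $b=g(t_0)$ and fix a smooth compactly supported $\zeta$ that equals $1$ on $[0,1]$. For each admissible $G$, the function $G-G(t_0)\zeta$ extends $g-b$, and its norm is $O(\|G\|_{H^{5/4}})$ by the Sobolev embedding. We then apply the theorem of Bourdaud and Meyer to it.

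Let $\sigma$ be an increasing spline that satisfies \eqref{E:tau}; we omit the layer index. It can be written as $\sigma(u)=c_0+s_0u+\frac12\sum_ic_i|u-b_i|$, with $0<s_0\le s_{\max}$ and $\sum_i|c_i|=\mathrm{TV}^{(2)}(\sigma)$. With $\nu=C_0\tau/2$, we get
\[
[\sigma\circ g]\le\big(s_{\max}+\nu(s_{\max}-s_{\min})\big)[g]\le s_{\max}\Big(\frac{s_{\max}}{s_{\min}}\Big)^\nu[g].
\]

Now, let $\Phi$ satisfy \eqref{E:approx} for $f_\eta$, and let $h$ be the power of two in $[4\eps/\eta,8\eps/\eta)$. We assume that $\eps$ is small enough for $h\le1/4$. Let $g(t)$ be the second coordinate of $\Phi(te_1+he_2,0)$. We iterate the preceding bounds and recall that $U(\Phi)\le2\kappa(\Phi)$, which gives
\[
[g]\le C\,U(\Phi)\,\kappa(\Phi)^\nu\le2C\,\kappa(\Phi)^{1+\nu}.
\]

The function $g$ is within $\eps$ of $h+\eta h\cos(\pi t/h)$. Its second difference with step $h$ therefore has norm at least $2\eta h-4\eps\ge\eta h$ in $L_2([h,1-h])$. Since $|2-2\cos(h\xi)|\le4|h\xi|^{5/4}$, Plancherel's theorem bounds the same norm by $4h^{5/4}[g]$. Thus, $[g]\ge\frac\eta4h^{-1/4}$, and the lower bound follows with $\alpha=1/(4+4\nu)$.

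For the upper bound, note that a $1$-Lipschitz spline with $r$ knots is a constant plus a combination of $r+2$ ReLUs with coefficients at most $2$ in modulus. It is thus a ReLU network of depth one with $U\le2(r+2)$. We make this replacement in the proof of Item 1 of Theorem \ref{T:upper}. The level of mesh $2^{-k}$ now has $U=O(2^k)$, and the sum over all levels has $U=O(1/\eps)$. Proposition \ref{P:rev} completes the proof.
\end{proof}

\section{Conclusion}

Layerwise control of a Lipschitz constant preserves universality, but layerwise control of a condition number does not. Positive slopes with a bounded certificate leave a network with a bounded effective depth, and a bounded effective depth can create detail near a line at only boundedly many scales. The same regime shows what is gained by learning the nonlinearities: in the worst case over bi-Lipschitz maps, the best value of $\log\kappa$ is of order $\log\log(1/\eps)$ with freeform splines and of order $\log(1/\eps)$ with leaky ReLUs.

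Our lower bounds concern the layerwise certificate and not the actual condition number. They can be avoided by certifying one very deep residual branch as a whole. Indeed, by \cite{Goujon,MFS}, the map $f_\eta$ is a limit of blocks $\Id+8\eta G$ in which $G$ is a certified $1$-Lipschitz network. Theorem \ref{T:error} shows that the depth of $G$ must then grow at least like $\log(1/\eps)$.

Two quantitative questions remain open. We have determined the exponent of $\log(1/\eps)$ for the test map, but we have only located the worst-case exponent between $1$ and $2$. Moreover, our constructions use a padding that grows with the accuracy, and we do not know the optimal certificate at width $d$.

\end{document}
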